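# NOVELIST with a large weight attains a faster minimax rate for moderately sparse, square-summable correlations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The NOVELIST estimator of Huang and Fryzlewicz combines the sample covariance matrix with a thresholded version of it, using weights $1-\delta$ and $\delta$. We ask whether a weight outside $[0,1]$ is ever needed for minimax optimality in operator norm, and show that it is.

We consider $n$ centred Gaussian observations in dimension $p$ with known unit variances. The rows of the correlation matrix have bounded $\ell_2$ norm and satisfy $\sum_{j\ne i}|\sigma_{ij}|^q\le c_0$, where $0\le q<1$. Put $s=c_0n^{q/2}$. If $\sqrt p\ll s\ll\min(n,p/\sqrt n)$, with polynomial gaps, the minimax risk is of order
$$c_0\,(n\log p)^{-(1-q)/2}.$$
The logarithm is in the denominator, so this improves the thresholding rate by a factor $(\log p)^{1-q}$. The rate is attained by NOVELIST with a sine-shaped target and a weight $\delta$ that grows like a power of $n$. With nonrandom tuning, thresholding and its convex combinations with the sample covariance lose this whole factor. If $1\ll s\ll\sqrt p\le n$, again with polynomial gaps, the thresholding rate is minimax.

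## INTRODUCTION

**The question**

- Huang and Fryzlewicz [11] bound the error of NOVELIST by adding the errors of its two components, weighted by $1-\delta$ and $\delta$. For $\delta\in[0,1]$, this bound cannot improve on the better component.
- They also report that the empirically best $\delta$ can lie outside $[0,1]$, and they allow a general target. We ask whether this freedom can reach an optimal rate that no convex weight reaches.

**Existing results**

- Thresholding has error of order at most $c_0(\log p/n)^{(1-q)/2}$ on $\ell_q$ balls [1, 15].
- Cai and Zhou [4] proved this rate minimax when $p\ge n^b$ for some $b>1$ and $s\lesssim\sqrt n\,(\log p)^{-(3-q)/2}$. Their lower bound uses diagonally dominant matrices. Our new rate lies beyond that range, where the operator norm of $\Sigma$ may diverge.
- For sparse spiked models, lower thresholds [7] and more general entrywise maps [9] improve eigenvector recovery. Cai and Wu [3] treat detection of sparse covariance matrices. To our knowledge, the minimax estimation rate in our range was not known.

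**Ideas taken from elsewhere**

- Cheng and Singer [5] showed that the Marchenko–Pastur part of an entrywise transformed sample covariance matrix comes from the first Hermite coefficient of the transformation. The norm bounds in [8, 13, 14] concern independent variables. We need a bound for correlated variables, and prove one using effective resistances.
- Amplified trigonometric statistics are familiar from deconvolution; see Jin [12]. Moment matching, and logarithms in the denominator above sparsity $\sqrt p$, occur in the estimation of nonsmooth functionals of normal means [2, 6].
- The row-by-row testing argument for Proposition 4 follows [4].

## METHODS

**The estimator**

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors, with $\sigma_{ii}=1$, and let $S=n^{-1}\sum_tX_tX_t^T$. NOVELIST with target $T$ has unit diagonal and off-diagonal entries $(1-\delta)S_{ij}+\delta T(S_{ij},\lambda)$.

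Soft thresholding subtracts from $z$ the value of $z$ clipped to $[-\lambda,\lambda]$. We replace the clipping by a sine, and take
$$T(z,\lambda)=z-\lambda\sin(z/\lambda),\qquad \delta=\{1+(n\lambda)^{-2}\}^{n/2}.\tag{1}$$
This target is nondecreasing, stays within $\lambda$ of $z$, and has a triple zero at the origin. It produces no exact zeros on an interval. The estimator is
$$\hat\sigma^N_{ij}=S_{ij}-\delta\lambda\sin(S_{ij}/\lambda),\qquad i\neq j.\tag{2}$$

**Motivation: cancelling the linear noise**

- The weight in (1) undoes the damping of the sine by sampling noise. When $\sigma_{ij}=0$, it cancels the linear part of the noise exactly. That part causes the error $p/n$ of the sample covariance.
- The bias of each entry is at most $\min(|\sigma_{ij}|,\lambda)$, even when $\lambda$ is below the noise level $n^{-1/2}$.
- Lowering $\lambda$ inflates the variance. Biases can add up along a row, whereas the remaining noise largely cancels. Above sparsity $\sqrt p$ the exchange is favourable.

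## RATES AND PROPERTIES

**The class**

Fix $0\le q<1$, $M>1$ and $0<\kappa<1/8$, and set $0^0=0$. We add square-summability to the uniformity class of [1]:
$$\mathcal V=\Big\{\Sigma\succeq0:\ \sigma_{ii}=1,\ \ \sum_{j\ne i}|\sigma_{ij}|^q\le c_0,\ \ \sum_j\sigma_{ij}^2\le M\ \text{ for all } i\Big\}.\tag{3}$$
Individual correlations may be large. Write $R(\hat\Sigma)=\sup_{\Sigma\in\mathcal V}E\|\hat\Sigma-\Sigma\|$, where $\|\cdot\|$ is the operator norm. With $s=c_0n^{q/2}$, we study two ranges:
$$n^{\kappa}\sqrt p\le s\le n^{-\kappa}\min(n,\,p/\sqrt n),\tag{4}$$
$$n^{\kappa}\le s\le n^{-\kappa}\sqrt p,\qquad p\le n^2.\tag{5}$$
Condition (4) forces $n^{1+4\kappa}\le p\le n^{2-4\kappa}$. An example is $p=n^{3/2}$, $s=n^{7/8}$. In both ranges $\log p\asymp\log n$. Throughout, $n$ is sufficiently large, and constants depend only on the fixed parameters.

**Risk bounds**

**Proposition 1.** *Assume (4). Fix $0<\eta\le\kappa^2/72$ and take $\lambda=(\eta\,n\log n)^{-1/2}$ in (1). Then*
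$$R(\hat\Sigma^N)\le(1+o(1))\,c_0\lambda^{1-q}.$$

The tuning does not use $q$, $c_0$ or $M$.

**Proposition 2.** *Assume (4). Every estimator satisfies $R(\hat\Sigma)\gtrsim c_0(n\log p)^{-(1-q)/2}$.*

**Proposition 3.** *Assume (4) and fix $K\ge1$. Let $f$ be a nonrandom measurable function, possibly depending on $n,p,c_0$, with $zf(z)\ge0$ and $|f(z)|\le K|z|$. Let $\hat\Sigma_f$ have unit diagonal and off-diagonal entries $f(S_{ij})$. Then*
$$R(\hat\Sigma_f)\gtrsim c_0(\log p/n)^{(1-q)/2}.$$

**Proposition 4.** *Assume (5). Then $\inf_{\hat\Sigma}R(\hat\Sigma)\asymp c_0(\log p/n)^{(1-q)/2}$, and hard thresholding attains this order.*

**$\delta$ and the minimax rate**

- **Scenario 1.** Sparsity below $\sqrt p$. Under (5), Proposition 4 shows that $\delta=1$ suffices.

- **Scenario 2.** Sparsity above $\sqrt p$. Propositions 1–3 give the following.

  **Corollary 1.** *Under (4):*
  1. *The minimax risk over $\mathcal V$ is of order $c_0(n\log p)^{-(1-q)/2}$.*
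  2. *It is attained by (2), with $\delta\sim n^{\eta/2}$.*
  3. *For nonrandom $\lambda$ and $\delta\in[0,1]$, NOVELIST loses a factor of order at least $(\log p)^{1-q}$. This holds for the soft, hard and generalized thresholding targets of [15], and for the target in (1).*

For $q=0$, the rate changes from $s\sqrt{\log p/n}$ in Scenario 1 to $s/\sqrt{n\log p}$ in Scenario 2.

## PROOFS

### Proof of Proposition 1

**Step 1: decomposition.** Put
$$\omega=\sqrt{\eta\log n},\qquad \tau=\omega/\sqrt n=1/(n\lambda),\qquad \bar s=c_0\lambda^{-q}=s\omega^q.$$
For $i\ne j$, let $a_{ij}=\min(1,|\sigma_{ij}|/\lambda)$. Then $\sum_{j\ne i}a_{ij}\le\bar s$.

The Gaussian characteristic function gives
$$\gamma_{ij}:=\delta\,E\exp(\mathrm iS_{ij}/\lambda)=\Big\{\frac{1+\tau^2}{g(\sigma_{ij})}\Big\}^{n/2},\qquad g(\sigma)=1+\tau^2(1-\sigma^2)-2\mathrm i\tau\sigma .$$
For $|\sigma|\le1$ and $\tau\le1$,
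$$|g|^2=(1+\tau^2)^2+2\tau^2\sigma^2(1-\tau^2)+\tau^4\sigma^4\ge(1+\tau^2)^2,\qquad |g'|\le2\tau|g|.$$
Thus $\gamma_{ij}$, as a function of $\sigma_{ij}$, has modulus at most one, equals one at zero, and is $1/\lambda$-Lipschitz. Hence
$$|\operatorname{Im}\gamma_{ij}|\le a_{ij},\qquad|1-\gamma_{ij}|\le2a_{ij}.$$

Let $W_{ij}=\sqrt n(S_{ij}-\sigma_{ij})$. For complex $|z|<\sqrt n/2$, define
$$U_{ij}(z)=\frac{\exp(zW_{ij})}{E\exp(zW_{ij})}=\sum_{k\ge0}U_{ij,k}z^k.$$
The coefficients are real, with $U_{ij,0}=1$ and $U_{ij,1}=W_{ij}$. Since $\delta\exp(\mathrm iS_{ij}/\lambda)=\gamma_{ij}U_{ij}(\mathrm i\omega)$,
$$\hat\sigma^N_{ij}-\sigma_{ij}=\lambda\,(-\operatorname{Im}\gamma_{ij}+G_{ij}+H_{ij}),$$
where
$$G_{ij}=\omega W_{ij}-\operatorname{Im}U_{ij}(\mathrm i\omega),\qquad H_{ij}=\operatorname{Im}\{(1-\gamma_{ij})(U_{ij}(\mathrm i\omega)-1)\}.$$
Give $G$ and $H$ zero diagonals. By row sums, the matrix of the terms $\operatorname{Im}\gamma_{ij}$ has norm at most $\bar s$. It remains to prove that $E\|G\|+E\|H\|=o(\bar s)$.

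Both matrices have the form
$$Y_{ij}=\sum_{k\ge0}b_{ij,k}\,\omega^kU_{ij,k}$$
with nonrandom coefficients. For $G$, $|b_{ij,k}|\le1\{k\ge3\text{ and odd}\}$. For $H$, $|b_{ij,k}|\le2a_{ij}1\{k\ge1\}$.

**Step 2: expansion of the trace.** Let $L$ be the smallest even integer with $L\ge8/\kappa$, so $L\le9/\kappa$. We use the following terms.

- The *positions* are $1,\dots,L$, arranged in a cycle. *Step* $e$ joins positions $e$ and $e+1$.
- A *word* $w$ is a sequence of $r=r(w)\ge2$ oriented steps that involves at least two different steps. There are at most $(2L)^r$ words of length $r$.
- The $r$ *jumps* of $w$ are the pairs formed by the head of one term and the tail of the next, taken cyclically.
- A *labelling* assigns an index $i_x$ to each position $x$, with $i_e\ne i_{e+1}$. Given a labelling, $\sigma(w)$ is the product of $\sigma_{i_xi_y}$ over the jumps $(x,y)$ of $w$.

Let $z^w$ be the product of the variables $z_e$ over the terms of $w$. For $z$ near zero,
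$$E\prod_{e=1}^LU_{i_ei_{e+1}}(z_e)=\exp\Big\{\sum_w\frac{n^{1-r(w)/2}}{2r(w)}\,\sigma(w)z^w\Big\}.\tag{6}$$
To see this, let $A=\sum_ez_e(E_{i_ei_{e+1}}+E_{i_{e+1}i_e})$, where the $E_{ij}$ are matrix units. Then
$$\log E\exp\Big(\sum_ez_e\sqrt n\,S_{i_ei_{e+1}}\Big)=-\frac n2\log\det(I-A\Sigma/\sqrt n)=\sum_{r\ge1}\frac{n^{1-r/2}}{2r}\operatorname{tr}(A\Sigma)^r .$$
Expand the traces. The terms that involve only one step cancel against the normalizations of the $U$'s, which gives (6).

For a list of words $w_1,\dots,w_N$, let $k_e$ be the total number of occurrences of step $e$, and put
$$D=\sum_l(r(w_l)-2),\qquad \Lambda=\sum_{\text{labellings}}\ \prod_e|b_{i_ei_{e+1},k_e}|\ \prod_l|\sigma(w_l)|.$$
Expand $\operatorname{tr}Y^L$ and read the moments $E\prod_eU_{i_ei_{e+1},k_e}$ off (6). This gives
$$E\operatorname{tr}Y^L\le\sum_{N\ge1}\frac1{N!}\sum_{w_1,\dots,w_N}\Lambda\prod_l\frac{\omega^{r(w_l)}n^{1-r(w_l)/2}}{2r(w_l)} .$$
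Termwise integration is justified by Cauchy's estimates on $|z|=2\omega$, since $L\omega=o(\sqrt n)$.

Suppose that $\Lambda\le B\nu^{D/2}$ for every list, where $\nu\le n^{1-\kappa/2}$. Then
$$E\operatorname{tr}Y^L\le B\exp\Big\{\sum_{r\ge2}\frac{(2L\omega)^r}{2r}\Big(\frac\nu n\Big)^{(r-2)/2}\Big\}\le B\exp(2L^2\omega^2)=Bn^{2L^2\eta}.\tag{7}$$

**Step 3: a graph inequality.**

**Lemma 1.** *Fix a list of words and a partition of the positions into $v$ blocks. Let $J$ count, with multiplicity, the jumps whose ends lie in different blocks.*

*(a) If every $k_e$ is odd and at least three, then $v-1\le L/2+J/2+D/4$.*

*(b) If every $k_e\ge1$, then $v-1\le L/2+J+3D/2$.*

*Proof.* Let $Q$ be the multigraph whose vertices are the blocks and whose edges are the $L$ steps. It is connected, and every edge lies on a cycle. Let $\ell_e$ be the length of the shortest cycle through $e$, counting a loop as length one and a parallel pair as length two. Call $e$ *single* if $\ell_e\ge3$.

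Foster's theorem [10] states that, in a connected network of unit resistors, the effective resistances across the edges sum to $v-1$. The effective resistance across $e$ is at most $1-1/\ell_e$. Therefore
$$v-1\le\frac L2+\sum_{e\text{ single}}\Big(\frac12-\frac1{\ell_e}\Big).\tag{8}$$

Suppose that a word has length $r$ and has $c$ jumps between different blocks. If $c=0$, it traces a closed walk in $Q$. If it also contains a single step, then $r\ge3$.

For (b), every word containing a single step has $c\ge1$ or $r\ge3$, and hence $r\le2c+3(r-2)$. There are thus at most $2J+3D$ single steps. Now apply (8).

For (a), give each word the budget $c/2+(r-2)/4$, shared equally among its occurrences of single steps. The budgets total $J/2+D/4$. Consider an occurrence of a single step $e$.

- If $c\ge1$, its share is at least $1/4$. If $c=0$, its share is at least $(r-2)/(4r)\ge1/12$.
- If $\ell_e\ge4$, its share is at least $1/8$. Only the case $c=0$, $r=3$ needs checking. The walk is then not a triangle, so it contains a loop, and at most two occurrences share the budget $1/4$.
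- If $e$ occurs an odd number of times in the word, its share is at least $1/4-1/(2\ell_e)$. Indeed, the edges used an odd number of times by a closed walk form a union of cycles, so $c=0$ implies $r\ge\ell_e$.

Each single step occurs at least three times, and it occurs an odd number of times in some word. If $\ell_e=3$, it receives at least $3/12\ge1/2-1/3$. If $\ell_e\ge4$, it receives at least
$$\frac18+\frac18+\frac14-\frac1{2\ell_e}\ge\frac12-\frac1{\ell_e}.$$
Together with (8), this proves (a). ∎

**Step 4: the bound for $G$.** Let $h_0=\lfloor\log_2p\rfloor$. Given a labelling and $1\le h\le h_0$, join positions $x$ and $y$ when $\sigma_{i_xi_y}^2>2^{-h}$. Let $\pi_h$ be the partition into connected components. Write $v_h$ for its number of blocks and $J_h$ for its number of crossing jumps, and set $v_0=L$. The partitions are nested, so there are at most $(h_0+1)^{L^2}$ possible sequences $(\pi_h)$. Fix one.

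A labelling with this sequence has a forest that spans the blocks of $\pi_{h_0}$ and has, for each $h$, exactly $v_{h-1}-v_h$ edges joining different blocks of $\pi_{h-1}$ with $\sigma_{i_xi_y}^2>2^{-h}$. Here $\pi_0$ consists of singletons. The number of possible forests is bounded in terms of $L$.

By (3), the label at one end of such an edge leaves at most $M2^h$ choices at the other. Using $p\le2^{h_0+1}$ and summation by parts, the number of labellings is at most
$$Cp^{v_{h_0}}\prod_{h=1}^{h_0}(M2^h)^{v_{h-1}-v_h}\le C'p\,2^{\sum_{h=1}^{h_0}(v_h-1)}.$$

A jump that crosses exactly $h$ of the partitions has $\sigma_{i_xi_y}^2\le2^{-h}$. Hence $\prod_l|\sigma(w_l)|\le2^{-\sum_hJ_h/2}$. Applying Lemma 1(a) at every level gives
$$\Lambda\le C(\log p)^{L^2}\,p^{1+L/2+D/4}.$$
Use (7) with $\nu=\sqrt p$. Since $p^{1/L}n^{2L\eta}\le n^{\kappa/2}$,
$$E\|G\|\le C(\log p)^Ln^{\kappa/2}\sqrt p=o(\bar s).$$

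**Step 5: the bound for $H$.** Now use one partition, obtained by joining positions with $|\sigma_{i_xi_y}|>\bar s^{-1/3}$. Suppose that it has $v$ blocks and $J$ crossing jumps.

Choose a spanning forest of $L-v$ such edges, and complete it to a spanning tree with $v-1$ steps. Sum over the labels along the tree. Each forest edge allows at most $M\bar s^{2/3}$ labels. Each added step contributes at most $\max_i\sum_{j\ne i}a_{ij}\le\bar s$. Bound the other factors $a_{ij}$ by one. The partition then contributes to $\Lambda$ at most
$$Cp\,\bar s^{\,2(L-v)/3+(v-1)-J/3}\le Cp\,\bar s^{\,5L/6+D/2},$$
by Lemma 1(b). The number of partitions is bounded. Use (7) with $\nu=\bar s$. Since $\bar s\ge\sqrt n$ and $\kappa/2<1/12$,
$$E\|H\|\le Cn^{\kappa/2}\bar s^{5/6}=o(\bar s).$$
This proves Proposition 1. ∎

### Tools for the lower bounds

Let $P_\Sigma$ be the law of the sample. Our priors may, with vanishing probability, produce a matrix that is not positive definite. For such a matrix we set $P_\Sigma=P_I$.

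If $\|\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}\|<1$, and the same holds for $\Delta'$, Gaussian integration gives
$$\int\frac{dP_{\Sigma_0+\Delta}\,dP_{\Sigma_0+\Delta'}}{dP_{\Sigma_0}}=\det(I-\Sigma_0^{-1}\Delta\Sigma_0^{-1}\Delta')^{-n/2}.\tag{9}$$

We also use the matrix Bernstein inequality [16]. Let $Z$ be symmetric, with independent centred entries above the diagonal and zeros on it. If the entries are bounded by $b$ and their variances have row sums at most $V$, then
$$P(\|Z\|\ge t)\le2p\exp\{-t^2/(2V+2bt/3)\}.$$

### Proof of Proposition 2

We construct sparse entries whose mean produces a large rank-one component, while their centred law is almost symmetric.

**Lemma 2.** *Let $k\ge1$ be an integer, $\vartheta>0$ and $0<\epsilon\le1$. Put $\lambda_0=\vartheta/k$. There are $m\in[\epsilon\lambda_0/2,\epsilon\lambda_0]$ and a random variable $\zeta\in[-\vartheta,\vartheta]$ such that*
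$$E\zeta^j=0\ \text{ for odd }j\le k,\qquad P(\zeta\ne-m)\le\epsilon,\qquad E|\zeta+m|^q\le C_q\epsilon\lambda_0^q .$$

*Proof.* By scaling, take $\vartheta=1$. The interpolation formula of M. Riesz [18, Ch. X] states that a trigonometric polynomial $t$ of degree at most $k$ satisfies
$$t'(\phi)=k\sum_{j=1}^{2k}(-1)^{j+1}\varpi_j\,t(\phi+\phi_j),$$
where $\phi_j=(2j-1)\pi/(2k)$, $\varpi_j=\{2k\sin(\phi_j/2)\}^{-2}$ and $\sum_j\varpi_j=1$.

Let $m=\sin(\epsilon/k)$. Take $\Phi$ uniform on $[-\epsilon/k,\epsilon/k]$, and an independent index $\iota$ with probabilities $\varpi_j$. Put $Y=(-1)^{\iota+1}\sin(\Phi+\phi_\iota)$. For an odd polynomial $F$ of degree at most $k$, the formula applied to $t=F\circ\sin$ gives
$$F(m)=(\epsilon/k)\,Et'(\Phi)=\epsilon\,EF(Y).$$
Let $\zeta=Y$ with probability $\epsilon/(1+\epsilon)$, and $\zeta=-m$ otherwise. Then $EF(\zeta)=0$.

With $j'=\min(j,2k+1-j)$, we have $\varpi_j\le j'^{-2}$, and $|Y+m|\le6j'/k$ when $\iota=j$. The last claim follows because $\sum_jj^{q-2}<\infty$. ∎

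**Step 1: the prior.** Apply Lemma 2 with
$$k=\lceil12\log p\rceil,\qquad\vartheta^2=\frac k{50n},\qquad\epsilon=\frac{c_0\lambda_0^{-q}}{2C_qp}.$$
Then $\epsilon p\lesssim s\sqrt{\log n}$, so $\epsilon\to0$. Put $\beta=pm$. By (4),
$$\beta\asymp c_0(n\log p)^{-(1-q)/2},\qquad\beta\to\infty,\qquad n\beta=o(p).$$

Take $u$ uniform on $\{-1,1\}^p$ and independent copies $\zeta_{ij}$ of $\zeta$ for $i<j$. Define the symmetric matrix
$$\Sigma=(1-m)I+muu^T+Z,\qquad Z_{ij}=u_iu_j\zeta_{ij},\quad Z_{ii}=0.\tag{10}$$
Its diagonal is one, and $\sigma_{ij}=u_iu_j(m+\zeta_{ij})$ for $i\ne j$.

We have $E\zeta=0$ and $pE\zeta^2\le p(m^2+\epsilon\vartheta^2)\le n^{-\kappa/2}$. Matrix Bernstein therefore gives
$$P(\|Z\|>1/4\mid u)\le p^{-3}.\tag{11}$$
This remains true if some entries of $Z$ are symmetrized by independent random signs or set to zero.

The off-diagonal $\ell_q$ row sums have mean at most $c_0/2$. Their terms are at most $(2\vartheta)^q$, and $c_0\vartheta^{-q}\gtrsim s/\sqrt{\log n}$. By Chernoff's inequality, with probability tending to one, all these sums are at most $c_0$ and all rows have at most $2\epsilon p$ nonzero off-diagonal entries. Since $\epsilon p\vartheta^2\to0$, it follows that $P(\Sigma\in\mathcal V)\to1$.

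**Step 2: symmetrizing the entries.** Given $u$, we symmetrize the entries of $Z$ one at a time. Fix $i<j$ and condition on all the other entries. Let $\Sigma_0$ be (10) with $Z_{ij}=Z_{ji}=0$, and let $\Delta=E_{ij}+E_{ji}$. By (11), $\Sigma_0\succeq I/2$ except with probability $p^{-3}$.

On that event, the two nonzero eigenvalues $\alpha_1,\alpha_2$ of $\Sigma_0^{-1}\Delta$ have modulus at most two. Let $\mathcal L_t=dP_{\Sigma_0+t\Delta}/dP_{\Sigma_0}$. By (9), for $|t|,|t'|\le\vartheta$,
$$\int\mathcal L_t\mathcal L_{t'}\,dP_{\Sigma_0}=\prod_{a=1}^2(1-tt'\alpha_a^2)^{-n/2}=\sum_{l\ge0}d_l(tt')^l,\qquad d_l\ge0.$$
The first $k$ moments of $\zeta$ and $-\zeta$ agree. Hence
$$\int(E_\zeta\mathcal L_\zeta-E_\zeta\mathcal L_{-\zeta})^2dP_{\Sigma_0}\le4\sum_{l>k}d_l\vartheta^{2l}\le4\mathrm e^{-k}(1-4\mathrm e\vartheta^2)^{-n}\le4\mathrm e^{-k/2}.$$
The two mixtures are thus within $\mathrm e^{-k/4}\le p^{-3}$ in total variation.

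Summing over the entries, the joint law of $u$ and the sample changes by at most $1/p$ when all entries are symmetrized. In the symmetrized model, $Z$ is independent of $u$.

**Step 3: the rank-one component cannot be found.** In the symmetrized model, condition on $Z$ with $\|Z\|\le1/4$. Put $\Sigma_Z=(1-m)I+Z\succeq I/2$. For every $u$,
$$\mathrm{KL}(P_{\Sigma_Z+muu^T}\,\|\,P_{\Sigma_Z})\le\frac n2\,m\,u^T\Sigma_Z^{-1}u\le n\beta .$$

For an estimator $\hat\Sigma$, let $\mathcal E=\{\|\hat\Sigma-muu^T\|<\beta/4\}$. If $u$ and $u'$ both satisfy this inequality for the same $\hat\Sigma$, then
$$\{p^2-(u^Tu')^2\}^{1/2}=\|uu^T-u'u'^T\|<p/2.$$
By Hoeffding's inequality, $\mathcal E$ has probability at most $2\mathrm e^{-3p/8}$ when $u$ is independent of the sample. Fano's inequality then gives
$$P(\mathcal E\mid Z)\le\frac{n\beta+\log2}{3p/8-\log2}\to0 .$$

By Step 2, $P(\mathcal E)\to0$ under the original prior as well. On $\{\|Z\|\le1/4\}$ we have $\|\Sigma-muu^T\|\le2$. Thus, with probability tending to one, $\Sigma\in\mathcal V$ and $\|\hat\Sigma-\Sigma\|\ge\beta/4-2$. This proves Proposition 2. ∎

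### Proof of Proposition 3

Let $\mu^2=\kappa\log n/(2n)$ and $R=R(\hat\Sigma_f)$. We may assume that $R\le c_0\mu^{1-q}$, so that $R\le s\mu$. Write $E_\sigma$ for expectation when $\sigma_{12}=\sigma$.

First take $\Sigma=I$. We have
$$\sum_{i\ne j}S_{ij}f(S_{ij})=\operatorname{tr}\{(\hat\Sigma_f-I)S\}\le\|\hat\Sigma_f-I\|\operatorname{tr}S.$$
The left side is also at most $K(\operatorname{tr}S)^2$, and $n\operatorname{tr}S\sim\chi^2_{np}$. Splitting at $\operatorname{tr}S=2p$ gives
$$p(p-1)E_0\{S_{12}f(S_{12})\}\le2pR+o(1).$$
Since $f(z)^2\le Kzf(z)$, condition (4) yields
$$E_0f(S_{12})^2\lesssim s\mu/p\le n^{-\kappa}\mu^2.$$
By Cauchy–Schwarz and (9) in dimension two,
$$\{E_\mu f(S_{12})\}^2\le(1-\mu^2)^{-n}E_0f(S_{12})^2=o(\mu^2).$$

Now let $\Sigma$ have one block of size $d+1$, where $d=\lfloor c_0\mu^{-q}\rfloor$, with all correlations in the block equal to $\mu$. Let all other correlations be zero. This matrix belongs to $\mathcal V$, since $d\mu^2\to0$. By Jensen's inequality,
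$$R\ge\|E\hat\Sigma_f-\Sigma\|\ge d\,\{\mu-E_\mu f(S_{12})\}\ge\tfrac12c_0\mu^{1-q}.\qquad∎$$

### Proof of Proposition 4

**Upper bound.** This is the argument of [1]. Threshold at $\lambda=C\sqrt{\log p/n}$. On the event $\max_{i,j}|S_{ij}-\sigma_{ij}|\le\lambda/2$, each entry has error at most $3\min(|\sigma_{ij}|,\lambda)$. The operator norm error is then at most $3c_0\lambda^{1-q}$. For large $C$, the complementary event has probability below any prescribed power of $1/n$, and it contributes negligibly by Cauchy–Schwarz.

**Lower bound.** Put
$$\mu^2=\frac{\kappa\log n}{8n},\qquad d=\tfrac12c_0\mu^{-q},\qquad\epsilon=d/p.$$
Then $s/\log n\lesssim d\le s$. Take $u$ uniform on $\{0,1\}^p$. For $i<j$, set $\sigma_{ij}=\mu u_iu_jA_{ij}$, with independent Bernoulli($\epsilon$) variables $A_{ij}$.

By the Chernoff and matrix Bernstein inequalities, with probability tending to one, all degrees are at most $2d$ and
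$$\|\Sigma-I-\mu\epsilon uu^T\|\le C\mu\sqrt{d\log p}=o(\min(1,\mu d)).\tag{12}$$
In particular, $\Sigma\in\mathcal V$ and $\Sigma\succeq I/2$.

Consider estimating $u_1$. Condition on $\tilde u=(u_2,\dots,u_p)$ and on the lower $(p-1)\times(p-1)$ block of $\Sigma$. We may assume that this block has degrees at most $2d$ and inverse $\Omega$ with $\|\Omega\|\le2$.

When $u_1=1$, the off-diagonal part of the first column is $\mu\xi$, where the $\xi_j$ are independent Bernoulli($\epsilon u_j$). Put $y=\Omega\xi$. With probability tending to one,
$$\sum_j\xi_j\le2d,\qquad|\tilde u^Ty|\le3d,\qquad\|y\|_\infty\le2.\tag{13}$$
The first bound is Chernoff's. For the second, $\tilde u^Ty$ has mean at most $2d$ in modulus and variance at most $4d$. For the third, each row of $\Omega-I$ has Euclidean norm at most $2\mu\sqrt{2d}\le n^{-\kappa/3}$. So $(y-\xi)_j$ has mean at most $\epsilon\sqrt p\,n^{-\kappa/3}=o(1)$ in modulus, and Hoeffding's inequality applies.

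Condition $\xi$ on (13), which changes its law by $o(1)$. Let $\xi'$ be an independent copy, and put $t=2n\mu^2$. By (9), the divergence of the resulting mixture from the law with $u_1=0$ satisfies
$$1+\chi^2=E(1-\mu^2y^T\xi')^{-n}\le1+E\exp(ty^T\xi').$$
Here we used $|\mu^2y^T\xi'|\le4\mu^2d\le1/2$. Given $y$, we have $\|y\|_2^2\le8d$, and
$$E_{\xi'}\exp(ty^T\xi')\le(1+o(1))\exp\Big\{\epsilon\sum_ju_j(\mathrm e^{ty_j}-1)\Big\}\le(1+o(1))\exp\{\epsilon d(3t+8t^2\mathrm e^{2t})\}.$$
This tends to one, because $\epsilon d\le n^{-2\kappa}$ and $\mathrm e^{2t}=n^{\kappa/2}$.

The total variation affinity of two laws is at least $1/\{2(1+\chi^2)\}$ [17, Ch. 2]. Hence every estimator of $u_1$ errs with probability at least $1/9$, and the same holds for each coordinate. For any estimator $\hat u$, the Hamming distance $d_H(\hat u,u)$ is therefore at least $p/18$ with probability at least $1/18$.

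Given $\hat\Sigma$, let $\hat u$ minimize $\|\hat\Sigma-I-\mu\epsilon vv^T\|$ over $v\in\{0,1\}^p$. The matrix $uu^T-\hat u\hat u^T$ has rank at most two and squared Frobenius norm at least $d_H^2/2$. Thus
$$\|\hat\Sigma-I-\mu\epsilon uu^T\|\ge\tfrac12\mu\epsilon\|uu^T-\hat u\hat u^T\|\ge\tfrac14\mu\epsilon\,d_H(\hat u,u).$$
Together with (12), this gives $R(\hat\Sigma)\gtrsim\mu d$. ∎

## DISCUSSION AND SUMMARY

**Advantages and limitations**

- The estimator (2) acts entry by entry and needs no eigenanalysis. It need not be sparse or positive semidefinite. Replacing it by a nearest correlation matrix in operator norm at most doubles its error.
- Under (4), the minimax risk diverges, but it is small on the scale of the class. For $q=0$, a block of size $s$ with correlations of order $s^{-1/2}$ has norm of order $\sqrt s$, whereas the risk is $o(\sqrt s)$.
- The results are asymptotic, and the permitted $\eta$ is small. We make no claim about finite-sample gains.
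- We do not treat unknown variances, non-Gaussian data, or sparsity outside (4) and (5).

**The role of square-summability**

For $q=0$, the last constraint in (3) cannot be dropped. Take $\lfloor s/2\rfloor$ identical copies of each of $p'\asymp p/s$ variables. Give one unknown pair of these variables the correlation $c\sqrt{\log p'/n}$, with $c$ small. Different choices of the pair are separated by order $s\sqrt{\log p'/n}$, and Fano's inequality shows that they cannot be reliably distinguished. Under (4), $\log p'\asymp\log p$, so the thresholding rate returns.

**Weights outside $[0,1]$**

In [11], such weights are explained as a response to a misspecified target. Here they have a different role. Under (4), a large weight removes the linear sampling noise from the null entries and allows $\lambda$ to fall below the noise level. Proposition 3 shows that no fixed rule which only shrinks the entries towards zero can match the resulting rate.

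## References

[1] Bickel, P. J. and Levina, E. (2008). "Covariance regularization by thresholding", *Annals of Statistics*, **36**, 2577–2604.

[2] Cai, T. T. and Low, M. G. (2011). "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional", *Annals of Statistics*, **39**, 1012–1041.

[3] Cai, T. T. and Wu, Y. (2018). "Statistical and computational limits for sparse matrix detection", arXiv:1801.00518.

[4] Cai, T. T. and Zhou, H. H. (2012). "Optimal rates of convergence for sparse covariance matrix estimation", *Annals of Statistics*, **40**, 2389–2420.

[5] Cheng, X. and Singer, A. (2012). "The spectrum of random inner-product kernel matrices", arXiv:1202.3155.

[6] Collier, O., Comminges, L. and Tsybakov, A. B. (2018). "On estimation of nonsmooth functionals of sparse normal means", arXiv:1805.10791.

[7] Deshpande, Y. and Montanari, A. (2016). "Sparse PCA via covariance thresholding", *Journal of Machine Learning Research*, **17**.

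[8] Fan, Z. and Montanari, A. (2019). "The spectral norm of random inner-product kernel matrices", *Probability Theory and Related Fields*, **173**, 27–85.

[9] Feldman, M. J., Misiakiewicz, T. and Romanov, E. (2024). "Sparse PCA: phase transitions in the critical regime", arXiv:2412.21038.

[10] Foster, R. M. (1949). "The average impedance of an electrical network", *Reissner Anniversary Volume*, 333–340.

[11] Huang, N. and Fryzlewicz, P. "NOVELIST estimator for large covariance matrix", poster, London School of Economics. See also "NOVELIST estimator of large correlation and covariance matrices and their inverses", *TEST*, **28** (2019), 694–727.

[12] Jin, J. (2008). "Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators", *Journal of the Royal Statistical Society, Series B*, **70**, 461–493.

[13] Kaushik, C., Romberg, J. and Muthukumar, V. (2025). "A general technique for approximating high-dimensional empirical kernel matrices", arXiv:2511.03892.

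[14] Lu, Y. M. and Yau, H.-T. (2022). "An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings", arXiv:2205.06308.

[15] Rothman, A. J., Levina, E. and Zhu, J. (2009). "Generalized thresholding of large covariance matrices", *Journal of the American Statistical Association*, **104**, 177–186.

[16] Tropp, J. A. (2012). "User-friendly tail bounds for sums of random matrices", *Foundations of Computational Mathematics*, **12**, 389–434.

[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer.

[18] Zygmund, A. (1959). *Trigonometric Series*, Vol. II, Cambridge University Press.
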